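# Dimensionality Reduction for Product Kernel Mode Finding

Claude

*Autonomous unpublished manuscript*

## Abstract

Luo, Musco and Widdershoven (2023) showed that, for many radial kernels, the mode of a kernel density estimate on $n$ points survives a random projection to $\operatorname{polylog} n$ dimensions. We ask whether this is also possible for *product* kernels, the other standard form of multivariate kernel. Their method does not apply: dense projections, and even exact isometries, can change the value of the mode by a factor $n^{\Omega(1)}$. We nevertheless obtain data-oblivious reductions to $\operatorname{poly}(\log n,1/\epsilon)$ dimensions, with mode recovery, for the product logistic, sigmoid and Cauchy kernels and for the Laplacian kernel $e^{-\|x\|_1}$. For the first three we use a sparse linear map and raise the kernel to a small power, a change that we prove necessary for linear maps. We also show that no such reduction, linear or not, exists for $e^{-\|x\|_p^p}$ with $1<p<2$.

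## 1. Introduction

We study the problem of maximizing a kernel density estimate (KDE) with $n$ centers $M\subset\mathbb R^d$. A one-dimensional kernel $e^{-\phi(t)}$ is usually extended to $\mathbb R^d$ in one of two ways (Scott, 2015). The radial extension applies it to the Euclidean norm. The product extension applies it to each coordinate, which gives the unnormalized KDE
$$K_M(x)=\sum_{m\in M}e^{-\Phi(x-m)},\qquad \Phi(z)=\sum_j\phi(z_j).$$
The two extensions agree for the Gaussian kernel, but not for the logistic, sigmoid or Cauchy kernels. The choice $\phi(t)=|t|$ gives the Laplacian kernel. Our question is whether the mode of a product KDE can be found from a KDE in far fewer dimensions.

### 1.1 Prior Work

Lee et al. (2021) reduced Gaussian mode finding to dimension $O(\log^3(n/\epsilon)/\epsilon^2)$. Luo et al. (2023) extended this bound to the radial logistic, sigmoid, Cauchy and generalized Gaussian kernels. In both papers, the Johnson–Lindenstrauss (JL) lemma shows that the true mode survives the projection, and Kirszbraun's extension theorem shows that no higher mode appears. Both steps break for product kernels.

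*Dense projections fail.* Take the logistic, sigmoid or Cauchy kernel and $M=\{te_1,\dots,te_n\}$, where $t$ is a large multiple of $\sqrt{\log n}$. Then $K_M(0)=n^{1-o(1)}$. After a Hadamard rotation, all pairs have $\Phi(m-m')=\Omega(t^2)$ and the mode value is at most $2$. A Gaussian JL matrix gives the two instances identically distributed sketches.

*Preserving distances is not enough.* Take the Laplacian kernel, and scale the sets $\{000,011,101,110\}$ and $\{e_1,e_2,e_3,e_4\}$ by $\log2$. They are isometric in $\ell_1$, but their mode values are $7/4$ and $2$. Cartesian powers increase the ratio to $n^{\Omega(1)}$.

The second example explains why known embeddings do not answer our question. General dimensionality reduction in $\ell_1$ is impossible (Brinkman & Charikar, 2005), but parity maps preserve distances within a bounded range (Kushilevitz et al., 2000; Ostrovsky & Rabani, 2002). Bartal & Gottlieb (2014) give bounded-range maps from $\ell_p$ to $\ell_p$ for $1<p<2$, with dimension exponential in a power of $1/\epsilon$. These guarantees concern distances, and so do not exclude new modes in the target space.

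The closest work is that of Charikar & Waingarten (2022), who estimate $\ell_p$ clustering costs for $1\le p\le2$ from $\operatorname{poly}(\log(nd)/\epsilon)$ bits per point. Their sketch is not a lower-dimensional instance of the problem, so a mode finding method cannot be run on it. Clarkson & Woodruff (2015) use weighted sparse sketches to obtain constant-factor approximations for regression with losses of the form $\Phi$.

### 1.2 Our Results

We allow the low-dimensional kernel to be raised to a power $\beta\in(0,1]$. For a map $\Pi:\mathbb R^d\to\mathbb R^w$, write
$$\tilde\Phi=\beta\Phi,\qquad \tilde K(y)=\sum_{m\in M}e^{-\tilde\Phi(y-\Pi m)}.$$
When $\phi(t)=|t|^p$, the power only changes the bandwidth.

**Definition 1.1.** An *$\epsilon$-sketch* consists of a power $\beta$ and a random map $\Pi$, both independent of the data, such that for every $M$ with at most $n$ points, with probability at least $1-\epsilon$,
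$$(1-\epsilon)\max K_M\le\max\tilde K\le(1+\epsilon)\max K_M.\tag{1}$$
It *supports recovery* if, on the same event, any $y$ with $\tilde K(y)\ge(1-\alpha)\max\tilde K$ can be converted in polynomial time to a point $x'$ with $K_M(x')\ge(1-\alpha-\epsilon)\max K_M$.

Our main result covers a class that we call *smooth divisible* kernels (Definition 2.1). It includes the logistic, sigmoid and Cauchy kernels.

**Theorem 1.2.** *Every smooth divisible product kernel has a linear $\epsilon$-sketch that supports recovery, with*
$$w=O\big(\log^6(n/\epsilon)/\epsilon^3\big),\qquad 1/\beta=O\big(\log^3(n/\epsilon)/\epsilon\big).$$

The Laplacian kernel has a corner at its peak, and we treat it with a different, nonlinear map.

**Theorem 1.3.** *The Laplacian kernel has an $\epsilon$-sketch into $\{0,1\}^w$ that supports recovery, with $w=O(\log^4(n/\epsilon)/\epsilon^3)$.*

Neither bound depends on $d$. Our last result shows that the small power cannot be avoided with linear maps, and that the kernels between the Laplacian and the Gaussian have no comparable sketch.

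**Theorem 1.4.** *The following hold for a constant $c>0$ that depends only on the kernel.*

*(a) For the product logistic, sigmoid or Cauchy kernel and $d\ge n$, every linear $0.1$-sketch has $2w\ge n^{c\beta}$.*

*(b) For $\phi(t)=|t|^p$ with $1<p<2$, every $\epsilon$-sketch has $\log(2w)\ge c\min(\log d,\epsilon^{-1/4})$, even when $n=2$.*

So within $1\le p\le2$, dimension $\operatorname{poly}(\log n,1/\epsilon)$ is achievable exactly at the two endpoints. We do not claim that the exponents in Theorems 1.2 and 1.3 are optimal, and we do not treat compactly supported kernels or other values of $p$.

**Paper Structure.** Section 2 fixes notation. Section 3 constructs the sketches and shows that they preserve the mode value. Section 4 recovers the mode's location, and Section 5 covers the lower bounds. Longer proofs are in Appendix A.

## 2. Preliminaries

**Notation.** Throughout, $\phi$ is even, continuous and non-decreasing on $[0,\infty)$, with $\phi(0)=0$ and $\int e^{-\phi}<\infty$. Points are counted with multiplicity, $n\ge2$, and $\epsilon\le1/2$. The letters $c,C$ denote positive constants that depend only on $\phi$ and may change between lines. We set
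$$\gamma=\epsilon/5,\qquad R=\log(n/\gamma),\qquad D=300R.$$
The terms of a KDE whose exponent exceeds $R$ sum to at most $\gamma$, while the mode value is at least $1$.

For a distribution $P$ on $M$, its *dispersions* before and after sketching are
$$V(P)=\min_x\mathbb E_P\,\Phi(x-m),\qquad \tilde V(P)=\min_y\mathbb E_P\,\tilde\Phi(y-\Pi m).$$
Both minimizations separate over coordinates.

**Definition 2.1 (Smooth divisible kernel).** The kernel $e^{-\phi}$ is *smooth divisible* if
$$\phi(t)=\lambda t^2+\int_0^\infty(1-\cos\xi t)\,\nu(d\xi)$$
for some $\lambda\ge0$ and some measure $\nu$ with $\int(\xi^2+\xi^4)\,d\nu<\infty$.

By the Lévy–Khintchine formula, this means that $\phi$ is $C^4$ and that all positive powers of the kernel are positive definite. The main examples are:

| Kernel | $\phi(t)$ | Density of $\nu$ |
|---|---|---|
| Gaussian | $t^2$ | $0$ |
| Logistic | $2\log\cosh(t/2)$ | $2/(\xi\sinh\pi\xi)$ |
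| Sigmoid | $\log\cosh t$ | $1/(\xi\sinh(\pi\xi/2))$ |
| Cauchy | $\log(1+t^2)$ | $2e^{-\xi}/\xi$ |

Every such $\phi$ has $|\phi''|\le\phi''(0)$ and $\phi''(0)>0$. With monotonicity, this gives
$$c\min(t^2,1)\le\phi(t)\le Ct^2.\tag{2}$$

**The Helix of a Kernel.** Following von Neumann & Schoenberg (1941), define the curve $\Psi(t)=\big(\sqrt\lambda\,t,\ (e^{i\xi t}-1)/\sqrt2\big)$ in the real Hilbert space $\mathbb R\oplus L^2(\nu;\mathbb C)$. It satisfies
$$\|\Psi(s)-\Psi(t)\|^2=\phi(s-t),\qquad\|\Psi(t)-t\Psi'(0)\|\le Ct^2.\tag{3}$$
The second bound follows from $|e^{iu}-1-iu|\le u^2/2$. By the first, $\sqrt\Phi$ obeys the triangle inequality. It also does so for the Laplacian kernel.

**Probabilistic Tools.** We use the Chernoff and Bernstein bounds and three other standard facts.

**Fact 2.2 (Gibbs principle).** For a function $f$ and a distribution $P$ on a finite set, $\log\sum_me^{-f(m)}\ge H(P)-\mathbb E_Pf$, where $H$ is entropy. Equality holds when $P\propto e^{-f}$.

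**Fact 2.3 (Efron–Stein; Boucheron et al., 2013, Theorem 3.1).** If $X$ is a function of independent variables and $X_j$ is any function of all but the $j$th, then $\operatorname{Var}X\le\sum_j\mathbb E(X-X_j)^2$.

**Fact 2.4 (Ledoux & Talagrand, 1991, Lemma 6.3 and Theorem 4.12).** Let $X_1(t),\dots,X_w(t)$ be independent bounded processes, let $\sigma_b$ be independent uniform signs, and let $g$ be 1-Lipschitz with $g(0)=0$. For $s>0$,
$$\mathbb E\exp\Big(s\sup_t\Big|\sum_b\big[g(X_b(t))-\mathbb Eg(X_b(t))\big]\Big|\Big)\le\mathbb E\exp\Big(4s\sup_t\Big|\sum_b\sigma_bX_b(t)\Big|\Big).$$

## 3. Dimensionality Reduction for the Mode Value

We first give conditions under which a map preserves the mode value, and then verify them for our two sketches.

Call $P$ *local* if some *anchor* $a\in M$ satisfies $\Phi(m-a)\le D$ for all $m$ in the support of $P$. Fix a mode $x^*$ of $K_M$. Let $P^*$ be proportional to $e^{-\Phi(x^*-m)}$ on the nonempty set $\{m:\Phi(x^*-m)\le R\}$.

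**Definition 3.1.** The pair $(\Pi,\beta)$ is *faithful* to $M$ if:

- **(F1)** $\tilde\Phi(\Pi m-\Pi m')>4R$ whenever $m,m'\in M$ and $\Phi(m-m')>D$;
- **(F2)** $\tilde V(P)\ge V(P)-\gamma$ for every local $P$;
- **(F3)** $\mathbb E_{P^*}\tilde\Phi(\Pi x^*-\Pi m)\le\mathbb E_{P^*}\Phi(x^*-m)+\gamma$.

Condition (F2) takes the place of Kirszbraun's theorem. It must hold for all $P$ at once, because the distribution to which we apply it depends on $\Pi$.

**Theorem 3.2.** *Suppose that $\sqrt\Phi$ obeys the triangle inequality and $(\Pi,\beta)$ is faithful to $M$. Then (1) holds.*

*Proof.* By Fact 2.2 and (F3),
$$\log\tilde K(\Pi x^*)\ge H(P^*)-\mathbb E_{P^*}\Phi(x^*-m)-\gamma\ge\log(\max K_M-\gamma)-\gamma.$$
Since $\max K_M\ge1$, it follows that
$$\max\tilde K\ge(1-2\gamma)\max K_M.\tag{4}$$

Now take any $y$ with $\tilde K(y)>\gamma$. Let $P_y$ be proportional to $e^{-\tilde\Phi(y-\Pi m)}$ on the nonempty set $S_y=\{m:\tilde\Phi(y-\Pi m)\le R\}$. Any $m,m'\in S_y$ have $\tilde\Phi(\Pi m-\Pi m')\le4R$, so $P_y$ is local by (F1).

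Let $x'$ satisfy $\mathbb E_{P_y}\Phi(x'-m)\le V(P_y)+\gamma$. By Fact 2.2 and (F2),
$$\begin{aligned}\log K_M(x')&\ge H(P_y)-V(P_y)-\gamma\\&\ge H(P_y)-\mathbb E_{P_y}\tilde\Phi(y-\Pi m)-2\gamma\\&\ge\log(\tilde K(y)-\gamma)-2\gamma.\end{aligned}\tag{5}$$
Taking $y$ to be a mode gives $\max\tilde K\le e^{2\gamma}\max K_M+\gamma\le(1+5\gamma)\max K_M$. ∎

### 3.1 Smooth Divisible Kernels

For these kernels we can identify the part of a dispersion that pairwise distances miss. For a finitely supported real random variable $Z$, define its *defect* to be the distance from its mean in Hilbert space to the helix:
$$u(Z)=\min_\theta\|\mathbb E\Psi(Z)-\Psi(\theta)\|.$$
If $Z'$ is an independent copy of $Z$, then (3) and the bias–variance identity give
$$\min_\theta\mathbb E\phi(Z-\theta)=\tfrac12\mathbb E\phi(Z-Z')+u(Z)^2.\tag{6}$$
In particular, translating or negating $Z$ does not change $u(Z)$. For the Gaussian kernel the helix is a line and every defect is zero.

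**Lemma 3.3.** *For any jointly distributed, finitely supported $Z$ and $W$,*
$$u(Z)\le C\,\mathbb E\phi(Z),\qquad|u(Z+W)-u(Z)|\le\mathbb E\sqrt{\phi(W)}.$$

*Proof.* Let $\bar Z=Z\mathbf 1[|Z|\le1]$ and $\theta=\mathbb E\bar Z$. We have $\|\Psi(Z)-\bar Z\Psi'(0)\|\le C\phi(Z)$. For $|Z|\le1$ this follows from (2) and (3). For $|Z|>1$ the left side is $\sqrt{\phi(Z)}\le\phi(Z)/\sqrt{\phi(1)}$. We also have
$$\|\Psi(\theta)-\theta\Psi'(0)\|\le C\theta^2\le C\,\mathbb E\bar Z^2\le C\,\mathbb E\phi(Z).$$
Together these prove the first bound. The second holds because distance to a set is 1-Lipschitz and $\|\Psi(Z+W)-\Psi(Z)\|=\sqrt{\phi(W)}$. ∎

The defect enters (6) squared. By the first bound, coordinates with small average loss therefore contribute little in total, however many of them there are. It suffices to preserve distances and to keep the few remaining coordinates nearly intact. A sparse JL matrix does both.

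A *CountSketch* (Charikar et al., 2004) with $B$ buckets is the map $(\pi z)_b=\sum_{j:h(j)=b}\sigma_jz_j$, where the buckets $h(j)$ and signs $\sigma_j$ are independent and uniform. Let $\Pi$ stack $r$ independent copies $\pi_1,\dots,\pi_r$, as in Kane & Nelson (2014). We omit their normalization by $r^{-1/2}$ and take $\beta=1/r$. The sketched kernel is then the geometric mean of $r$ copies of the original kernel.

**Lemma 3.4.** *For a smooth divisible kernel and suitable $B=O(D^3/\gamma^2)$ and $r=O(D^3/\gamma)$, this sketch is faithful to any fixed $M$ with probability at least $1-\epsilon$.*

The proof is in Appendix A.1. Applying $\Pi$ takes $O(r)$ time per nonzero input entry.

### 3.2 The Laplacian Kernel

When $\phi(t)=|t|$, small coordinates behave just like large ones, so all $d$ of them may matter. Here we use a continuous version of the parity map of Kushilevitz et al. (2000).

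Place *cuts* on each coordinate axis according to independent Poisson processes of rate $\rho$. A cut on axis $j$ *separates* $x$ and $x'$ if it lies between $x_j$ and $x'_j$. Let $\pi(x)\in\{0,1\}$ be the parity of the number of cuts that separate $x$ from $0$. Then
$$\Pr[\pi(x)\ne\pi(x')]=\tfrac12\big(1-e^{-2\rho\|x-x'\|_1}\big).\tag{7}$$
Let $\Pi$ consist of $w$ independent copies of $\pi$, and take $\beta=1/(\rho w)$.

**Lemma 3.5.** *For $\rho=\gamma/(10D^2)$ and suitable $w=O(D^4/\gamma^3)$, this sketch is faithful to any fixed $M$ with probability at least $1-\epsilon$.*

The proof is in Appendix A.2. To compute $\Pi M$, sort the data along each axis and sample the parities between consecutive values. This takes $O(nd(w+\log n))$ time.

## 4. Recovering a Mode in the Original Space

The proof of Theorem 3.2 is constructive and gives the following procedure.

> **Algorithm 1: Mode Recovery for Product Kernels**
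>
> **Require:** Centers $M$, their sketches $\Pi M$, and a point $y\in\mathbb R^w$.
> 1. If $\tilde K(y)\le\gamma$, return any center.
> 2. Compute the weights $P_y(m)\propto e^{-\tilde\Phi(y-\Pi m)}$ on $S_y$.
> 3. For each $j$, find $x'_j$ that minimizes $\mathbb E_{P_y}\phi(x'_j-m_j)$ to within $\gamma/d$.
> 4. Return $x'$.

For the Gaussian kernel, Line 3 computes a weighted mean. Apart from the truncation to $S_y$, this is the mean-shift recovery step of Lee et al. (2021).

**Theorem 4.1.** *Under the hypotheses of Theorem 3.2, if $\tilde K(y)\ge(1-\alpha)\max\tilde K$, then Algorithm 1 returns $x'$ with $K_M(x')\ge(1-\alpha-\epsilon)\max K_M$.*

*Proof.* We may assume that $\alpha+5\gamma<1$. By (4), $\tilde K(y)-\gamma\ge(1-\alpha-3\gamma)\max K_M>0$. Now apply (5). ∎

For the Laplacian kernel, Line 3 computes weighted medians in $O(nd)$ total time. For a smooth divisible kernel, $\phi''$ is bounded, so it suffices to locate each minimizer to within $c\sqrt{\gamma/d}$. Integrability and monotonicity give $e^{-\phi(t)}\le C/|t|$. Since $P_y$ is local, the search interval thus has length $O(e^D)=\operatorname{poly}(n/\epsilon)$, and a grid search takes polynomial time. When $\phi$ is convex, as for the logistic and sigmoid kernels, bisection takes $O(nd\log(nd/\epsilon))$ time.

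Theorems 1.2 and 1.3 now follow from Lemmas 3.4 and 3.5 together with Theorems 3.2 and 4.1. For convex $\phi$, the sketches also have a pointwise Kirszbraun property.

**Corollary 4.2.** *Under the hypotheses of Theorem 3.2, suppose that $\phi$ is convex. For every $y\in\mathbb R^w$ there is an $x\in\mathbb R^d$ with $\Phi(x-m)\le\tilde\Phi(y-\Pi m)+\gamma$ for all $m\in S_y$.*

*Proof.* Every distribution $P$ on $S_y$ is local, so (F2) gives $\min_x\mathbb E_P[\Phi(x-m)-\tilde\Phi(y-\Pi m)]\le\gamma$. Restrict $x$ to the bounding box of $M$ and apply the minimax theorem. ∎

## 5. Impossibility Results

Theorem 1.4(a) says that a linear sketch needs polynomial dimension if the kernel is left unchanged. Polylogarithmic dimension requires $\beta=O(\log\log n/\log n)$. The proof applies to every smooth divisible kernel with $\phi(t)=o(t^2)$ as $t\to\infty$.

*Proof of Theorem 1.4(a).* We may assume that $n$ is large. Let $N=\lfloor\sqrt n\rfloor$ and $a_j=\Pi e_j$ for $j\le N$. We test the sketch on two kinds of instance.

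First, fix $s$ with $e^{-\phi(s)/2}\le0.2$. By the triangle inequality, each pair $\{se_j,se_l\}$ has mode value at most $1.2$. A union of widely separated translates of all these pairs has at most $n$ points and mode value at most $1.3$. Since $\Pi$ is linear and $1+e^{-0.1}>1.9$, with probability at least $0.9$ we have
$$\tilde\Phi(s(a_j-a_l))>0.1\quad\text{for all }j\ne l.\tag{8}$$

Second, let $t$ be a large constant, and set $k=\lceil3e^{\phi(t)}\rceil$ and $Q=4\log k$. Call distinct $j,l$ *close* if $\tilde\Phi(t(a_j-a_l))\le Q$. For any $k$-element set $J$, the instance $\{te_j:j\in J\}$ has value at least $3$ at the origin. With probability at least $0.9$ its sketch has mode value at least $2$. Two centers then contribute at least $1/k$ each at that mode, so $J$ contains a close pair.

By Markov's inequality, with probability at least $0.8$, at least half of all sets $J$ contain a close pair. Fix a $\Pi$ for which this and (8) both hold. At least a $k^{-2}$ fraction of all pairs are close, so some $j$ is close to at least $(N-1)/k^2$ indices $l$. For these indices, $y_l=t(a_l-a_j)$ satisfies $\Phi(y_l)\le Q/\beta$.

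Round the entries of each $y_l$ toward zero to obtain an integer vector. By (2), the rounding error has squared Euclidean norm at most $CQ/\beta$, with $C$ independent of $t$. If $y_l$ and $y_{l'}$ had the same rounding, then (2) would give
$$\tilde\Phi(s(a_l-a_{l'}))\le Cs^2Q/t^2.$$
Since $Q=O(\phi(t))=o(t^2)$, this contradicts (8) for large $t$. So the roundings are distinct.

It remains to count them. Put $\tau=1+(\log w)/\phi(1)$. The number of $v\in\mathbb Z^w$ with $\Phi(v)\le Q/\beta$ is at most
$$e^{\tau Q/\beta}\Big(\sum_{i\in\mathbb Z}e^{-\tau\phi(i)}\Big)^w\le e^{\tau Q/\beta}(1+C/w)^w\le(2w)^{C/\beta}.$$
Hence $(N-1)/k^2\le(2w)^{C/\beta}$, which proves the claim. ∎

Part (b) is proved in Appendix A.3. For $1<p<2$, a sketch must be nearly affine on segments and must nearly preserve disjointness of supports. We apply these two constraints at every level of a binary tree. This level-by-level accounting resembles the entropy argument of Regev (2013) for $\ell_1$.

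## A. Additional Proofs

### A.1 Proofs for Section 3.1

For a CountSketch $\pi$, let $W_j(z)=\sigma_j\sum_{l\ne j:\,h(l)=h(j)}\sigma_lz_l$. The bucket containing $j$ then holds $\sigma_j(z_j+W_j(z))$.

**Lemma A.1.** *For $B\ge2$ and any $z$,*
$$\Phi(z)-C\Phi(z)^2/B\le\mathbb E\Phi(\pi z)\le\Phi(z),\qquad\operatorname{Var}\Phi(\pi z)\le4\Phi(z)^2/B.$$

*Proof.* The quadratic part of $\phi$ is preserved in expectation. For the rest, put $q_j(\xi)=1-\cos\xi z_j$ and $q=\sum_jq_j$. For each bucket $b$,
$$\mathbb E\big[1-\cos(\xi(\pi z)_b)\big]=1-\prod_j(1-q_j/B)\in\Big[\frac qB-\frac{q^2}{2B^2},\ \frac qB\Big].$$
By (2), $\int q_j^2\,d\nu\le\min(2\phi(z_j),Cz_j^4)\le C\phi(z_j)^2$. Minkowski's inequality then gives $\int q^2\,d\nu\le C\Phi(z)^2$. Integrating over $\xi$ and summing over buckets proves the bounds on the mean. The same calculation gives $\mathbb E\phi(W_j(z))\le\Phi(z)/B$.

For the variance, apply Fact 2.3 with $X=\Phi(\pi z)$ and $X_j=\Phi(\pi(z-z_je_j))+\phi(z_j)$. By (3),
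$$X-X_j=\phi(z_j+W_j)-\phi(z_j)-\phi(W_j)=-2\langle\Psi(z_j),\Psi(-W_j)\rangle.$$
So $\mathbb E(X-X_j)^2\le4\phi(z_j)\Phi(z)/B$. Sum over $j$. ∎

*Proof of Lemma 3.4.* Set
$$\eta=c_0\gamma/D,\qquad B=\lceil D/\eta^2\rceil,\qquad r=\lceil C_0(D/\eta)\log(nD/\eta)\rceil,$$
where $c_0$ is small and $C_0$ is large. The constants $c,C$ below do not depend on either. Write $h_i$ and $W_{ij}$ for the versions of $h$ and $W_j$ in block $i$.

Let $\Delta=\{m-m':m,m'\in M\}$. Call a coordinate $j$ *active* if $\phi(z_j)\ge\eta$ for some $z\in\Delta$ with $\Phi(z)\le D$. There are at most $n^2D/\eta$ active coordinates.

**Step 1: three events.** We claim that the following all hold with probability at least $1-\gamma$.

- **(E1)** $\tilde\Phi(\Pi z)\ge\Phi(z)-C\eta D$ for every $z\in\Delta$ with $\Phi(z)\le4D$.
- **(E2)** Any two distinct active coordinates share a bucket in at most a $2\eta/D$ fraction of the blocks.
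- **(E3)** $\frac1r\sum_i\sqrt{\phi(W_{ij}(z))}\le C\eta$ for every active $j$ and every $z\in\Delta$ with $\Phi(z)\le D$.

For (E1), take any $z$ with $\Phi(z)\le4D$. The shortfall $(\Phi(z)-\Phi(\pi z))_+$ lies in $[0,4D]$, and Lemma A.1 gives
$$\mathbb E(\Phi(z)-\Phi(\pi z))_+\le CD^2/B+8D/\sqrt B\le C\eta D.\tag{9}$$
By a Chernoff bound, its average over the blocks exceeds $2C\eta D$ with probability at most $e^{-cr\eta}$.

For (E2), the collision probability is $1/B\le\eta/D$. A given pair therefore fails with probability at most $e^{-r\eta/(3D)}$.

For (E3), write $z=z'+z''$, where $z'$ keeps the entries of magnitude greater than $1$. Since $\sqrt\phi$ is subadditive, we can treat the two parts separately. The nonzero coordinates of $z'$ are active, and $\sum_l\sqrt{\phi(z'_l)}\le CD$. So under (E2), $z'$ contributes at most $C\eta$.

By (2), $\|z''\|_2^2\le CD$. Hence $W=W_j(z'')$ satisfies $\mathbb E|W|\le\sqrt{CD/B}\le C\eta$ and
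$$\mathbb E\cosh W=\prod_{l\ne j}\Big(1+\frac{\cosh z''_l-1}{B}\Big)\le e^{\|z''\|_2^2/B}\le1+C\eta^2.$$
Since $e^{|t|}\le1+|t|+2(\cosh t-1)$, we get $\mathbb Ee^{|W|}\le e^{C\eta}$. The average of $|W|$ over the blocks thus exceeds $(C+1)\eta$ with probability at most $e^{-r\eta}$. Finally, $\sqrt{\phi(W)}\le C|W|$.

We have used $O((n^2D/\eta)^2)$ events, each failing with probability at most $e^{-cr\eta/D}$. A union bound proves the claim.

**Step 2: the events imply (F2).** This step is deterministic, so it covers all local distributions at once. Let $P$ be local with anchor $a$, and let $Z=m-a$ for $m\sim P$. Put
$$v_j=\mathbb E_P\phi(Z_j),\qquad u_j=u(Z_j),\qquad J=\{j:v_j\ge\eta\}.$$
Every $j\in J$ is active. Since $\sum_jv_j\le D$, Lemma 3.3 gives
$$\sum_ju_j\le CD,\qquad\sum_{j\notin J}u_j^2\le C\eta D.\tag{10}$$

Let $e_{ij}=\mathbb E_P\sqrt{\phi(W_{ij}(Z))}$. Consider a bucket $b$ of block $i$ that meets $J$, and let $j$ maximize $u_j$ among its members in $J$. By Lemma 3.3,
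$$u((\pi_iZ)_b)^2\ge(u_j-e_{ij})_+^2\ge u_j^2-2u_je_{ij}.$$
Every other $l\in J$ in this bucket has $u_l^2\le u_ju_l$. Buckets that miss $J$ contribute non-negative terms. Therefore
$$\sum_bu((\pi_iZ)_b)^2\ge\sum_{j\in J}u_j^2-2\sum_{j\in J}u_je_{ij}-\sum_{\substack{j\ne l\in J\\h_i(j)=h_i(l)}}u_ju_l.$$
Average over $i$. By (E3), (E2) and (10), each subtracted term has average at most $C\eta D$. Using (10) once more,
$$\frac1r\sum_{i,b}u((\pi_iZ)_b)^2\ge\sum_ju_j^2-C\eta D.$$

Any two points in the support of $P$ have $\Phi(m-m')\le4D$, so (E1) applies to them. Summing (6) over coordinates, with $m,m'\sim P$ independent, gives
$$\begin{aligned}\tilde V(P)&=\tfrac12\mathbb E\,\tilde\Phi(\Pi m-\Pi m')+\frac1r\sum_{i,b}u((\pi_iZ)_b)^2\\&\ge\tfrac12\mathbb E\,\Phi(m-m')+\sum_ju_j^2-C\eta D\\&=V(P)-C\eta D.\end{aligned}$$
For small $c_0$ this is (F2).

**Step 3: (F1).** Suppose that $\Phi(z)>D$. By zeroing coordinates of $z$, we can obtain a vector $z'$ with $\Phi(z')\ge D$ that either has a single nonzero entry or satisfies $\Phi(z')\le2D$. Then $\Pr[\Phi(\pi z')\ge D/2]\ge1/2$. This is immediate in the first case and follows from (9) in the second.

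The vector $\bar z=2z'-z$ differs from $z$ only in signs, so $\pi\bar z$ and $\pi z$ have the same law. Moreover,
$$\sqrt{\Phi(\pi z)}+\sqrt{\Phi(\pi\bar z)}\ge\sqrt{\Phi(2\pi z')}\ge\sqrt{\Phi(\pi z')}.$$
Hence $\Pr[\Phi(\pi z)\ge D/8]\ge1/4$. Except with probability $e^{-r/32}$, this happens in at least $r/8$ blocks, and then $\tilde\Phi(\Pi z)\ge D/64>4R$. By a union bound over $\Delta$, (F1) fails with probability at most $\gamma$.

**Step 4: (F3).** By Lemma A.1, the left side of (F3) has mean at most $\mathbb E_{P^*}\Phi(x^*-m)$ and standard deviation at most $2R/\sqrt{rB}$. By Chebyshev's inequality, (F3) fails with probability at most $4R^2/(rB\gamma^2)\le\gamma$.

The total failure probability is at most $3\gamma\le\epsilon$. ∎

### A.2 Proofs for Section 3.2

*Proof of Lemma 3.5.* Take $w=\lceil C_0D^4/\gamma^3\rceil$ with $C_0$ large. Let $g(q)=\min(q,1-q)$. The dispersion of the $b$th bit under $P$ is $Y_b(P)=g(\mathbb E_P\pi_b(m))$, so $\tilde V(P)=\beta\sum_bY_b(P)$.

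**Step 1: expected dispersion.** Let $P$ be local with anchor $a$, let $\mu$ be a coordinatewise median of $P$, and write $V=V(P)=\mathbb E_P\|m-\mu\|_1$. Then $V\le D$ and $\|\mu-a\|_1\le2D$, so $\|m-\mu\|_1\le3D$ on the support of $P$.

For one bit $\pi$, let $q=P[\pi(m)\ne\pi(\mu)]$, so that $Y(P)=q-(2q-1)_+$. By (7),
$$\mathbb Eq\ge\rho V-\rho^2\,\mathbb E_P\|m-\mu\|_1^2\ge\rho V-3\rho^2D^2.$$

For each cut $k$, let $q_k$ be the $P$-mass that it separates from $\mu$. Then $q\le\sum_kq_k$. Because $\mu$ is a median, $2q_k\in[0,1]$. Any numbers $t_k\in[0,1]$ satisfy $\sum_kt_k-1\le\sum_{k<l}t_kt_l$, by Bonferroni's inequality. Hence
$$\mathbb E(2q-1)_+\le4\,\mathbb E\sum_{k<l}q_kq_l=2(\rho V)^2.$$
The equality is the second factorial moment formula for a Poisson process, since the separated mass integrates to $V$ over all cut positions. Altogether,
$$\mathbb EY(P)\ge\rho V-5\rho^2D^2=\rho(V-\gamma/2).\tag{11}$$

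**Step 2: all distributions at once.** Fix an anchor $a$, and let $P$ range over distributions on $\{m:\|m-a\|_1\le D\}$. Put $X_b(m)=\mathbf 1[\pi_b(m)\ne\pi_b(a)]$. Then $Y_b(P)=g(\mathbb E_PX_b(m))$, and $\mathbb EX_b(m)\le\rho D$ by (7). Let
$$S=\sup_P\Big|\sum_b\big(Y_b(P)-\mathbb EY_b(P)\big)\Big|.$$
Apply Fact 2.4. The supremum on its right side is attained at a point mass, so for $0<s\le1/4$,
$$\begin{aligned}\mathbb Ee^{sS}&\le\mathbb E\exp\Big(4s\max_m\Big|\sum_b\sigma_bX_b(m)\Big|\Big)\\&\le2n\big(1+\rho D(\cosh4s-1)\big)^w\le2ne^{16s^2\rho Dw}.\end{aligned}$$
With $s=\gamma/(64D)$, this gives
$$\Pr[S>\gamma\rho w/2]\le2n\exp\big(-\gamma^2\rho w/(256D)\big).$$
By (11) and a union bound over anchors, (F2) fails with probability at most $\gamma$.

**Step 3: (F1) and (F3).** If $\|m-m'\|_1>D$, then by (7) each bit differs with probability at least $\rho D/2$. Except with probability $e^{-\rho Dw/16}$, we then have $\tilde\Phi(\Pi m-\Pi m')\ge D/4>4R$.

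The left side of (F3) is $\beta$ times a sum of $w$ independent variables in $[0,1]$. Each has mean at most $\rho\,\mathbb E_{P^*}\|x^*-m\|_1\le\rho R$. By Bernstein's inequality, (F3) fails with probability at most $e^{-\gamma^2\rho w/(3R)}$.

After a union bound over pairs, the failure probabilities in this step total at most $2\gamma$. ∎

### A.3 Proofs for Section 5

*Proof of Theorem 1.4(b).* We may assume that $\epsilon$ is small and $d\ge2$. By rescaling and translating the image, we may also assume that $\beta=1$ and $\Pi(0)=0$. Unmarked norms are $\ell_p$ norms.

**Step 1: mode values determine distances.** Two points at distance $\ell$ have mode value
$$\omega(\ell)=\max_{1/2\le\theta\le1}\big(e^{-(\theta\ell)^p}+e^{-((1-\theta)\ell)^p}\big).$$
Each function under the maximum decreases in $\ell$. On any compact subinterval of $(0,\infty)$, its derivative is bounded away from zero, uniformly in $\theta$. So $\omega$ decreases at least linearly there. For any fixed $\ell>0$, the sketch therefore preserves a distance of $\ell$ to within $O(\epsilon)$ with probability at least $1-\epsilon$.

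**Step 2: one level of the tree.** Let $k=\lfloor\log_2d\rfloor$. For a dyadic interval $I\subseteq\{1,\dots,2^k\}$, define the unit vector $v_I=|I|^{-1/p}\mathbf 1_I$. If $I'$ and $I''$ are the halves of $I$, then
$$z=\tfrac12(v_{I'}+v_{I''})=2^{1/p-1}v_I$$
lies inside both segments $[v_{I'},v_{I''}]$ and $[0,v_I]$. The ten distances among $0,z,v_I,v_{I'},v_{I''}$ are positive and depend only on $p$. Call $I$ *good* if all ten are preserved to within $C\epsilon$. This has probability at least $1-10\epsilon$.

Suppose that $I$ is good. The 2-uniform convexity of $\ell_p$ (Ball et al., 1994) states that for $\tau\in[0,1]$,
$$\|\tau f+(1-\tau)f'\|^2\le\tau\|f\|^2+(1-\tau)\|f'\|^2-(p-1)\tau(1-\tau)\|f-f'\|^2.$$
For either segment, write $z=(1-\tau)x+\tau x'$, and take $f=(\Pi z-\Pi x)/\tau$ and $f'=(\Pi x'-\Pi z)/(1-\tau)$. This gives $\|\Pi z-(1-\tau)\Pi x-\tau\Pi x'\|\le C\sqrt\epsilon$. With $A=\Pi v_{I'}$ and $A'=\Pi v_{I''}$, the two segments together yield
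$$\|\Pi v_I-2^{-1/p}(A+A')\|\le C\sqrt\epsilon.\tag{12}$$
Thus $\|A\|^p$ and $\|A'\|^p$ are $1+O(\epsilon)$, while $\|A\pm A'\|^p=2+O(\sqrt\epsilon)$.

For real $s,t$ we have
$$2|s|^p+2|t|^p-|s+t|^p-|s-t|^p\ge c\min(|s|,|t|)^p.$$
To see this, reduce to $s=1$ and $0<t\le1$. The left side is positive because $(1+t)^p+(1-t)^p\le2(1+t^2)^{p/2}<2+2t^p$, and its ratio to $t^p$ tends to $2$ as $t\to0$.

Summing over coordinates gives $\sum_b\min(|A_b|,|A'_b|)^p\le C\sqrt\epsilon$. Zeroing the smaller entry in each coordinate therefore makes $A$ and $A'$ disjointly supported, and moves each by at most $C\epsilon^{1/(2p)}\le C\epsilon^{1/4}$.

**Step 3: summing over levels.** Let $\Lambda=\max(\log w,\ p/(p-1))$ and $1/q=1/p+1/\Lambda$. Then $q\ge1$, and $\|x\|\le\|x\|_q\le e\|x\|$ on $\mathbb R^w$. Disjointly supported vectors satisfy $\|f+f'\|_q\ge2^{1/q}(\|f\|_q+\|f'\|_q)/2$.

Put $X_I=\min(\|\Pi v_I\|_q,6)$. When $I$ is good, the $\ell_q$ norms of $\Pi v_I$, $A$ and $A'$ all lie in $[1/2,6]$. By (12) and the near-disjointness of $A$ and $A'$,
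$$X_I\ge2^{1/\Lambda}\,\frac{X_{I'}+X_{I''}}2-C\epsilon^{1/4}\ge\frac{X_{I'}+X_{I''}}2+\frac c\Lambda-C\epsilon^{1/4}.$$
Since $0\le X_I\le6$ always, the last bound also holds in expectation, with a larger $C$. Summing over the $k$ levels gives $6\ge k(c/\Lambda-C\epsilon^{1/4})$. Hence $\Lambda\ge c\min(k,\epsilon^{-1/4})$. As $\Lambda\le C\log(2w)$, the theorem follows. ∎
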